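# The Price of Reusing the Main Node: Sharp Damping for Communication-Efficient Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication-efficient surrogate likelihood (CSL) methods combine the gradient of a distributed dataset with the curvature of the $n$ samples on one main node. In high-dimensional logistic regression with a weak $L_1$ penalty their updates can diverge, and a proximal damping term is added to prevent this. We ask how much damping is needed only because every update reuses the same samples.

For rows of norm at most one, damping $3/n$ makes the first update safe in expectation. We show that the second update already needs damping of order $n^{-2/3}$, and that $\tilde O((T/n)^{2/3})$ suffices for $T$ updates. The upper bound holds for every dataset, convex penalty and partition-independent start. It depends on neither the dimension nor the norm $B$ of the weights, whereas the best previous dimension-free bound we know is of order $(1+B)/\sqrt n$. If the initial model is also fitted on the main node, constant damping can be necessary however large $n$ is.

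## 1 Introduction

Sparse linear classifiers are often trained on data spread over many machines, where each round of communication is costly. CSL methods [2–5] keep the number of rounds small. The machines report their gradients, and one main node minimizes its own loss after correcting its slope to the global one.

Lu et al. [1] scaled this approach to millions of features with their proxCSL algorithm. They found that updates often diverge when the $L_1$ penalty is weak, and stabilized them with a proximal term of strength $\alpha$. Their main experiments sweep 80 penalty levels and make two updates at each. Both updates use the same main node.

The second update therefore measures curvature on samples that have already shaped the model. What does this reuse cost? For least squares it costs essentially nothing, since the Hessian does not depend on the model. For logistic regression, existing analyses control the Hessian uniformly over a ball containing the iterates. The resulting damping grows with the radius of the ball, so it says little when the penalty is weak.

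We first prove a damping bound with no radius in it. The proof shows that, to the accuracy that matters, the iterates are determined by a short description of the main node. We then match the exponent with an $L_1$-penalized problem built from rare features and duplicated predictive features.

The mechanism behind the lower bound is simple. One update moves the weights of the main node's rare features by about $1/(\alpha n)$, which biases its residuals by the same amount. The next surrogate then has a slope error of $1/(\alpha n)$ along the predictive features. It travels a distance $1/(\alpha^2n)$ and raises the objective by $1/(\alpha^3n^2)$.

Altogether there are three regimes.

| Earlier use of the main node | Damping | Theorems |
|---|---|---|
| None | $3/n$ suffices in expectation | 1 |
| From one to polylogarithmically many updates | $n^{-2/3}$ is necessary, and sufficient up to logarithms | 2, 4 |
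| Fitting the initial model | A constant is necessary | 5 |

For long runs with a fixed penalty and a bounded initial objective gap, we also remove the radius from the known $n^{-1/2}$ bound (Theorem 3).

## 2 Background and Related Work

### 2.1 Sparse logistic regression

Fix any dataset of $N=np$ rows $x_i\in\mathbb R^d$ with labels $y_i\in\{0,1\}$, where $p\ge2$. Unmarked norms are Euclidean, and we assume $\|x_i\|\le1$. For rows of norm $R$, all damping values scale by $R^2$.

The data are split uniformly at random into $p$ parts of size $n$. This is the only source of randomness. Let $\xi_i\in\{0,1\}$ indicate that row $i$ is on the main node, and put $\rho=1/p$. With $\ell_i(w)=\log(1+e^{x_i^\top w})-y_ix_i^\top w$, the global and local losses are

$$F=\frac1N\sum_i\ell_i,\qquad f=\frac1n\sum_i\xi_i\ell_i .$$

Update $t$ targets $\mathcal L_t=F+h_t$, where the finite convex penalties $h_t$ are fixed in advance. The main case is $h_t=\lambda\|\cdot\|_1$. The elastic net and decreasing penalty levels, as in [4], are also covered. We write $\sigma(z)=1/(1+e^{-z})$.

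### 2.2 One-shot estimation

The default start in [1] is the optimal weighted average (OWA) [6]. The $p$ local penalized solutions form the columns of a matrix $\hat W$. The start is $\hat W\hat v$, where $\hat v$ is fitted on a subsample. When that subsample is the main node, $\hat v$ minimizes $f(\hat Wv)+\lambda_{\rm cv}\|v\|$.

Our upper bounds assume that the start $w_0$ is independent of the partition. Any estimator qualifies if the main node's sample is drawn afresh afterwards. Section 5.2 shows that the assumption cannot be dropped.

### 2.3 Communication-efficient updates

Let $g=\nabla f-\nabla F$, so that $\|g\|\le2$. We study the exactly solved proxCSL update

$$w_t=\arg\min_w\ f(w)+h_t(w)-g(w_{t-1})^\top w+\frac\alpha2\|w-w_{t-1}\|^2. \tag{1}$$

Define the gain of a candidate $v$ by

$$\Gamma_t(v)=\mathcal L_t(w_{t-1})-\mathcal L_t(v)-\frac\alpha2\|v-w_{t-1}\|^2 .$$

Its maximizer is $J_t(w_{t-1})$, where $J_t$ is the proximal map of $\mathcal L_t/\alpha$. This is the update that a node holding all the data would make.

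**Definition 1.** Update $t$ is *sound* if $\Gamma_t(w_t)\ge\frac12\max_v\Gamma_t(v)$.

A sound update never increases the objective. It also gives the usual proximal point rates. For example, suppose the objective is $\mu$-strongly convex. Testing the point a fraction $\min\{1,\mu/(2\alpha)\}$ of the way to the minimizer shows that the objective gap contracts by $1-\min\{1/4,\mu/(8\alpha)\}$. Smaller admissible damping therefore means fewer rounds.

### 2.4 Challenges for choosing the damping

**Dependence on the norm.** The standard analysis bounds $\|\nabla^2f-\nabla^2F\|$ on a ball [5, 7–9]. Covering arguments give order $\sqrt{d/n}$ [7]. Hendrikx et al. [8, Theorem 3] obtain the dimension-free order $(1+B)/\sqrt n$ on a ball of radius $B$. Refinements under distributional assumptions appear in [8, 9].

For the Lasso, the a priori bound on $B$ is $(\log2)/\lambda$. At $\lambda\asymp N^{-1/2}$ the resulting damping is no smaller than that of plain gradient descent.

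**Dependence on the sample.** For quadratic losses, damping of order $(\log d)/n$ suffices [8, Theorem 2]. Hendrikx et al. point out that pointwise concentration covers only one step for other losses, because later iterates depend on the sample.

Other algorithms avoid this dependence by using fresh samples [10], or by solving subproblems to high accuracy and adding noise [11]. We leave (1) unchanged, and our lower bound shows that the dependence is a real obstruction.

## 3 A concentration bound for a reused node

Write $D_\phi(v,w)=\phi(v)-\phi(w)-\nabla\phi(w)^\top(v-w)$. The error at $v$ of the surrogate built at $w$ is

$$\mathcal E(v,w)=D_f(v,w)-D_F(v,w).$$

We bound $\mathcal E$ and $g$ near an arbitrary finite set. Throughout, $\delta\in(0,1)$ and

$$\Lambda=\log(9N^2/\delta)>3,\qquad \eta^2=1/(4\Lambda).$$

**Gaussian smoothing.** The logistic density is a Gaussian scale mixture [12]. This lets us smooth the weights almost without bias.

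**Lemma 1.** *Let $Z$ be standard normal. For each $\tau\in[0,\eta]$ there is a function $\psi_\tau:\mathbb R\to[0,\frac12]$, with primitive $\Psi_\tau(z)=\int_{-\infty}^z\psi_\tau\le1$, such that for all $z$*

$$0\le\sigma'(z)-\mathbb E\psi_\tau(z+\tau Z)\le e^{-\Lambda},\qquad 0\le\sigma(z)-\mathbb E\Psi_\tau(z+\tau Z)\le2e^{-\Lambda}.$$

*Proof.* Let $V=2\sum_{j\ge1}E_j/j^2$, with $E_j$ independent standard exponentials. Then $\mathbb Ee^{-t^2V/2}=\pi t/\sinh(\pi t)$, which is the characteristic function of $\sigma'$. Hence $\sigma'=\mathbb E\varphi_V$, where $\varphi_V$ is the $N(0,V)$ density. Put

$$\psi_\tau=\mathbb E\big[\varphi_{V-\tau^2}\mathbf 1\{V\ge2\eta^2\}\big]\le\sqrt2\,\mathbb E\varphi_V(0)=\sqrt2/4 .$$

The two differences in the statement are $\mathbb E[\varphi_V(z)\mathbf 1\{V<2\eta^2\}]$ and its primitive. With $s=2\Lambda$ we have $\mathbf 1\{V<2\eta^2\}\le e^{\Lambda-s^2V/2}$. Since $y/\sinh y\le2e^{-y/2}$ for $y>0$,

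$$\mathbb E\big[e^{-t^2V/2}\mathbf 1\{V<2\eta^2\}\big]\le2e^{\Lambda-\frac\pi2\sqrt{t^2+s^2}}\le2e^{-\Lambda-|t|}.$$

Fourier inversion gives the first claim, and $t=0$ gives the second. ∎

**Uniform bounds.** Fix a finite set $\mathcal N\subset\mathbb R^d$, a number $\epsilon\in(0,\frac14]$ and an integer $q\ge1$, all independent of the partition. Let $\Pi$ project onto the $q$ leading eigenvectors of $\frac1N\sum_ix_ix_i^\top$, with $\Pi=I$ if $q\ge d$. Define

$$K(w)=\log|\mathcal N|+\Lambda+2\Lambda\operatorname{dist}(w,\mathcal N)^2 .$$

**Lemma 2.** *With probability at least $1-\delta$, the following hold for all $v,w$.*

*(a) With $R=\dfrac{K(v)+K(w)}{\epsilon n}\|v-w\|^2$,*

$$-\epsilon D_f(w,v)-R\le\mathcal E(v,w)\le\epsilon D_F(w,v)+R .$$

*(b) If $q\Lambda\le n$, then $\|(I-\Pi)g(w)\|^2\le\dfrac{10}n+\dfrac{32K(w)}{nq}$.*

The arguments of the divergences in (a) are deliberately reversed. That is the order which the optimality of an update controls.

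*Proof.* Take the $\xi_i$ to be independent Bernoulli$(\rho)$ variables. Conditioning on $\sum_i\xi_i=n$ recovers the partition model. This event has probability at least $1/(N+1)$, since $n$ is the binomial mode. We exclude four events, each of probability at most $(N+1)e^{-\Lambda}$. Their total conditional probability is at most $4(N+1)^2e^{-\Lambda}\le\delta$.

We use two standard tools.

*Change of measure* [13]. Suppose $Y(\xi,\theta)\ge0$ has $\mathbb E_\xi e^Y\le N+1$ for every $\theta$, and let $\pi$ be a fixed distribution of $\theta$. By Markov's inequality, $\int e^Yd\pi\le e^\Lambda$ except with probability $(N+1)e^{-\Lambda}$. The Donsker–Varadhan inequality then gives

$$\textstyle\int Y\,d\nu\le\mathrm{KL}(\nu\|\pi)+\Lambda\quad\text{for every distribution }\nu. \tag{2}$$

We take $\pi$ to be the uniform mixture of $N(z,\eta^2I)$ over $z\in\mathcal N$, and $\nu_w=N(w,\eta^2I)$. Then $\mathrm{KL}(\nu_w\|\pi)\le K(w)-\Lambda$.

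*Matrix Laplace transform* [14]. Suppose $M=\sum_{i\le N}Z_iv_iv_i^\top$, with fixed vectors $v_i$ and independent scalars $Z_i$ satisfying $\mathbb Ee^{Z_i\|v_i\|^2}\le1$. Then $\mathbb Ee^{Z_iv_iv_i^\top}\preceq I$. Applying the Golden–Thompson inequality on the span of the $v_i$ gives

$$\mathbb E\exp\big(\lambda_{\max}(M)_+\big)\le N+1. \tag{3}$$

*Part (a).* Let $\omega_i(s)=\sigma'\big(x_i^\top((1-s)w+sv)\big)$, and put

$$a_i=\int_0^1(1-s)\omega_i(s)\,ds,\qquad b_i=\int_0^1s\,\omega_i(s)\,ds .$$

By Taylor's formula, $D_{\ell_i}(v,w)=a_i(x_i^\top(v-w))^2$ and $D_{\ell_i}(w,v)=b_i(x_i^\top(v-w))^2$.

For points $\tilde w,\tilde v$, define $\tilde a_i,\tilde b_i$ in the same way, with $\sigma'$ replaced by $\psi_\tau$ at $\tau=\eta\|x_i\|\sqrt{(1-s)^2+s^2}$. By Lemma 1, their means under $\nu_w\otimes\nu_v$ satisfy $|\mathbb E\tilde a_i-a_i|\le e^{-\Lambda}$ and $\mathbb E\tilde b_i\le b_i$.

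A function $\omega:[0,1]\to[0,\frac12]$ with integral $A$ has $\int s\,\omega\ge\frac12\int_0^{2A}s\,ds=A^2$. Hence $\tilde b_i\ge\tilde a_i^2$. Consider

$$M_+=\epsilon\sum_i\big[(\xi_i-\rho)\tilde a_i-\epsilon\rho\tilde b_i\big]x_ix_i^\top,\qquad M_-=\epsilon\sum_i\big[(\rho-\xi_i)\tilde a_i-\epsilon\xi_i\tilde b_i\big]x_ix_i^\top .$$

Put $c=\epsilon\tilde a_i\|x_i\|^2\le\frac12$, so that $\epsilon^2\tilde b_i\|x_i\|^2\ge c^2$. The scalar moments required for (3) are at most

$$\exp\{\rho(e^c-1-c-c^2)\}\le1\quad\text{and}\quad\exp\{\rho(c+e^{-c-c^2}-1)\}\le1 .$$

Apply (2) with prior $\pi\otimes\pi$ to $Y=\lambda_{\max}(M_\pm)_+$. The means of $M_\pm$ under $\nu_w\otimes\nu_v$ are then at most $(K(v)+K(w)-\Lambda)I$.

Evaluate these quadratic forms at $v-w$ and divide by $\epsilon n$. Since $\sum_i|\xi_i-\rho|\le2n$, replacing $\mathbb E\tilde a_i$ by $a_i$ costs at most $2e^{-\Lambda}\|v-w\|^2$. The spare term $-\Lambda$ absorbs this, proving (a).

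*Part (b).* Let $\bar x_i=(I-\Pi)x_i$ and $W=\sum_i(\xi_i+\rho)\bar x_i\bar x_i^\top$. The matrix $\frac1N\sum_ix_ix_i^\top$ has trace at most one, so $\rho\sum_i\bar x_i\bar x_i^\top\preceq(n/q)I$.

Since $e^c\le1+2c$ on $[0,1]$, (3) applies with $Z_i=\xi_i-2\rho$ and $v_i=\bar x_i$. Outside a third exceptional event,

$$\|W\|\le\Lambda+3n/q\le\beta:=4n/q .$$

Define

$$S(\tilde w)=\sum_i(\xi_i-\rho)\big(\Psi_{\eta\|x_i\|}(x_i^\top\tilde w)-y_i\big)\bar x_i .$$

For all real $c$ we have $e^{c-c^2/2}\le1+c+c^2/2$, and therefore $\mathbb Ee^{(\xi_i-\rho)c-(\xi_i+\rho)c^2/2}\le1$. It follows that $\mathbb Ee^{\theta^\top S-\theta^\top W\theta/2}\le1$ for every vector $\theta$. Averaging over $\theta\sim N(0,I/\beta)$, as in the method of mixtures [15], yields

$$\mathbb E\Big[\det(I+W/\beta)^{-1/2}\exp\big(\tfrac12S^\top(W+\beta I)^{-1}S\big)\Big]\le1 .$$

On the event $\mathcal A=\{\|W\|\le\beta,\ \sum_i\xi_i=n\}$ we have $\operatorname{tr}W\le2n$. There the integrand is at least $\exp(\|S\|^2/(4\beta)-n/\beta)$. So $Y=\mathbf 1_{\mathcal A}(\|S\|^2/(4\beta)-n/\beta)_+$ has $\mathbb Ee^Y\le2$.

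By (2) and Jensen's inequality, on $\mathcal A$ and outside the fourth exceptional event,

$$\textstyle\big\|\int S\,d\nu_w\big\|^2\le4n+4\beta K(w).$$

By Lemma 1, $\int S\,d\nu_w$ is within $4ne^{-\Lambda}\le1$ of $n(I-\Pi)g(w)$. This proves (b). ∎

## 4 Theoretical Results

We begin by reducing soundness to a bound on $\mathcal E$. Write $w=w_{t-1}$ and $v^*=J_t(w)$. The update (1) maximizes $\tilde\Gamma_t(v)=\Gamma_t(v)-\mathcal E(v,w)$. Both gains vanish at $w$, so the optimality of their maximizers gives

$$\Gamma_t(v^*)\ge D_F(w,v^*)+\tfrac\alpha2\|v^*-w\|^2,\qquad \tilde\Gamma_t(w_t)\ge D_f(w,w_t)+\tfrac\alpha2\|w_t-w\|^2. \tag{4}$$

**Lemma 3.** *Update $t$ is sound if*

$$\mathcal E(v^*,w)\le\tfrac14D_F(w,v^*)+\tfrac\alpha8\|v^*-w\|^2\quad\text{and}\quad-\mathcal E(w_t,w)\le\tfrac14D_f(w,w_t)+\tfrac\alpha8\|w_t-w\|^2 .$$

*Proof.* By (4), $\Gamma_t(w_t)\ge\frac34\tilde\Gamma_t(w_t)\ge\frac34\tilde\Gamma_t(v^*)\ge\frac9{16}\Gamma_t(v^*)$. ∎

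Both divergences lie between $0$ and $\frac18\|v-w\|^2$. Every update is therefore sound when $\alpha\ge1$.

Our baseline is an unused node. The proof is the replace-one stability argument of [16, 17], and we include it for comparison.

**Theorem 1.** *If $\alpha\ge3/n$, then $\mathbb E\Gamma_1(w_1)\ge\frac12\max_v\Gamma_1(v)$.*

*Proof.* Swap a uniform row $i$ of the main node with a uniform outside row $j$, and let $w_1'$ be the resulting update. Put $d_l=D_{\ell_l}(\cdot,w_0)$ and $r=\|w_1-w_1'\|$, and define

$$X=d_j(w_1)-d_j(w_1')+d_i(w_1')-d_i(w_1),\qquad A=\|\nabla d_i(w_1)\|+\|\nabla d_j(w_1')\|.$$

Strong convexity of the two surrogates and $\frac14$-smoothness of the losses give $\alpha nr^2\le X\le Ar+r^2/4$. Thus $r\le4A/11$ and $X\le A^2/2$.

Smoothness also gives $\|\nabla d_i(w_1)\|^2\le\frac12D_{\ell_i}(w_0,w_1)$, so $\mathbb EA^2\le2\,\mathbb ED_f(w_0,w_1)$. By exchangeability and (4),

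$$-\mathbb E\mathcal E(w_1,w_0)=\tfrac{1-\rho}2\,\mathbb EX\le\tfrac12\mathbb E\tilde\Gamma_1(w_1).$$

Hence $\mathbb E\Gamma_1(w_1)\ge\frac12\mathbb E\tilde\Gamma_1(w_1)\ge\frac12\mathbb E\tilde\Gamma_1(v^*)=\frac12\Gamma_1(v^*)$. ∎

We now come to the main upper bound. Following [5], we view (1) as a perturbed proximal point step. We then bound the description length of the run, an idea from adaptive data analysis [18]. The new step is to show that a few principal components of $g(w_t)$ suffice to reconstruct the run accurately.

**Theorem 2.** *For any dataset, any convex penalties $h_t$, and any start independent of the partition, suppose that*

$$\alpha\ge75\Big(\frac{T\Lambda}{n}\Big)^{2/3}.$$

*Then with probability at least $1-\delta$, updates $1,\dots,T$ are all sound.*

*Proof.* We may assume $\alpha\le1$. Set

$$q=\Big\lceil\frac{512\,T\Lambda}{\alpha^2n}\Big\rceil,\qquad K_0=3T\Lambda+\frac{3136\,T^2\Lambda^2}{\alpha^2n}.$$

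The hypothesis gives $K_0\le(3\cdot75^{-3/2}+3136\cdot75^{-3})\,\alpha n\le\alpha n/64$. In particular, $q\Lambda\le K_0\le n$.

*Reference paths.* The optimality condition of (1) is

$$w_t=J_t\Big(w_{t-1}+\frac{g(w_{t-1})-g(w_t)}\alpha\Big). \tag{5}$$

Let $\mathcal G$ be an $n^{-1/2}$-net of the ball of radius 2 in the range of $\Pi$, with $|\mathcal G|\le(1+4\sqrt n)^q\le e^{q\Lambda/2}$. Each sequence $(\hat g_0,\dots,\hat g_T)$ in $\mathcal G$ defines a path

$$z_0=w_0,\qquad z_t=J_t\Big(z_{t-1}+\frac{\hat g_{t-1}-\hat g_t}\alpha\Big).$$

Let $\mathcal N$ consist of the points $z_t$ and $J_t(z_{t-1})$ from all these paths. This set does not depend on the partition, and

$$\log|\mathcal N|\le\log(2T+1)+(T+1)q\Lambda/2\le2Tq\Lambda .$$

Work on the event of Lemma 2 with $\epsilon=\frac14$.

*The path of the actual run.* Choose $\hat g_t$ nearest to $\Pi g(w_t)$, and put

$$e_t=\frac{g(w_t)-\hat g_t}\alpha,\qquad r=\max_{t\le T}\|w_t-z_t\| .$$

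Proximal maps are nonexpansive, so $K\le3Tq\Lambda+2\Lambda r^2$ at every $w_t$ and every $J_t(w_{t-1})$. Lemma 2(b) gives

$$\alpha^2\|e_t\|^2\le\frac{11}n+\frac{32K(w_t)}{nq}\le\frac\Lambda n\Big(100\,T+\frac{64r^2}q\Big). \tag{6}$$

*Accumulation of errors.* Let $\zeta_t=w_t-z_t+e_t$, so that $\zeta_0=e_0$. The two inputs to $J_t$ differ by $\zeta_{t-1}-e_t$, and the outputs differ by $\zeta_t-e_t$. Firm nonexpansiveness therefore gives $\langle\zeta_t-e_t,\zeta_{t-1}-\zeta_t\rangle\ge0$. Consequently

$$\|\zeta_{t-1}\|^2+\|e_t\|^2-\|\zeta_t\|^2=\|\zeta_{t-1}+e_t-\zeta_t\|^2+2\langle\zeta_t-e_t,\zeta_{t-1}-\zeta_t\rangle\ge0 .$$

So the errors add in squares, and

$$\|w_t-z_t\|\le\|\zeta_{t-1}\|+\|e_t\|\le2\sqrt T\max_s\|e_s\| .$$

Combining this with (6) and the choice of $q$,

$$r^2\le\frac{400\,T^2\Lambda}{\alpha^2n}+\frac{r^2}2 .$$

Thus $r^2\le800\,T^2\Lambda/(\alpha^2n)$, and $K\le K_0$ at every $w_t$ and $J_t(w_{t-1})$. For these points, Lemma 2(a) has $R\le(8K_0/n)\|v-w\|^2\le\frac\alpha8\|v-w\|^2$. Lemma 3 finishes the proof. ∎

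The threshold does not involve $\lambda$. By a union bound, one damping value serves a whole grid of penalty levels, at the cost of adding the logarithm of the grid size to $\Lambda$.

For long runs, a different argument makes the dependence on $T$ logarithmic. Its assumption on the start holds for $w_0=0$ with any Lasso or elastic net penalty.

**Theorem 3.** *Suppose $\mathcal L_t=\mathcal L$ for all $t$, and $w_0$ is independent of the partition with $\mathcal L(w_0)-\inf\mathcal L\le1$. If*

$$\alpha\ge\frac{22}\delta\sqrt{\frac{\Lambda+\log T}n},$$

*then with probability at least $1-2\delta$, updates $1,\dots,T$ are all sound.*

*Proof.* Assume $\alpha\le1$, and write $J$ for the common proximal map. Let $z_0=w_0$ and $z_t=J(z_{t-1})$. Apply Lemma 2(a) with $\mathcal N=\{z_0,\dots,z_T\}$ and $\epsilon=\alpha/4$. For $v,w$ within distance one of $\mathcal N$ we have $K\le4(\Lambda+\log T)\le\alpha^2n/121$. Hence

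$$R\le\tfrac\alpha8\|v-w\|^2,\qquad \mathcal E(v,w)\ge-\tfrac\alpha4\|v-w\|^2. \tag{7}$$

By Lemma 3, it suffices to show that $\|w_t-z_t\|\le1$ for all $t\le T$.

*Predictions vary little along the exact path.* Put

$$\kappa_t=\frac1N\sum_i\big(\sigma(x_i^\top z_t)-\sigma(x_i^\top z_{t-1})\big)^2,\qquad a_t=\alpha\|z_t-z_{t-1}\|^2 .$$

Since $\alpha(z_{t-1}-z_t)\in\partial\mathcal L(z_t)$, we have $\sum_ta_t\le1$. For $t\ge2$, smoothness of the loss and monotonicity of the penalty's subdifferential give

$$4\kappa_t\le\langle\nabla F(z_t)-\nabla F(z_{t-1}),z_t-z_{t-1}\rangle\le\tfrac12(a_{t-1}-a_t).$$

Also $2\kappa_1\le D_F(z_0,z_1)\le1$. Summation by parts yields $\sum_tt\kappa_t\le1$. By Cauchy–Schwarz, $\sum_{t\le T}\sqrt{\kappa_t}\le\sqrt{1+\log T}$.

*The sampling error varies little.* Define

$$\phi_t(\Delta)=\tfrac\alpha2\|\Delta\|^2+(f-F)(z_t+\Delta),$$

$$Z_t=\sup_{\|\Delta\|\le1}\big\{(\phi_{t-1}-\phi_t)(\Delta)-(\phi_{t-1}-\phi_t)(0)\big\}\ge0 .$$

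Row $i$ enters this centered empirical process through a function of $x_i^\top\Delta$. Because $\sigma'(z+y)\le e^{|y|}\sigma'(z)$, that function has Lipschitz constant at most $e\,|\sigma(x_i^\top z_t)-\sigma(x_i^\top z_{t-1})|$ on $[-1,1]$.

Sampling with replacement can only increase the expectation of a convex function of the sample sum [19]. Symmetrization and Rademacher contraction [20] then give $\mathbb EZ_t\le2e\sqrt{\kappa_t/n}$. By Markov's inequality, $\sum_tZ_t<\alpha/4$ with probability at least $1-\delta$.

*Induction.* Temporarily constrain update $t$ to the unit ball around $z_t$, and let $\Delta_t=w_t-z_t$. The constraint adds a nonnegative multiple of $\Delta_t$ to the optimality condition. Comparing with the condition for $z_t$ and using monotonicity of $\partial\mathcal L$,

$$\langle\nabla\phi_{t-1}(\Delta_{t-1})-\nabla\phi_t(\Delta_t),\Delta_t\rangle\ge0 .$$

For $V_t=D_{\phi_t}(0,\Delta_t)$, expanding the divergences now gives

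$$V_t\le V_{t-1}-D_{\phi_{t-1}}(\Delta_t,\Delta_{t-1})+Z_t .$$

By (7), the subtracted divergence is nonnegative and $V_t\ge\frac\alpha4\|\Delta_t\|^2$. Since $V_0=0$, we get $\|\Delta_t\|<1$. The constraints are therefore inactive, and by convexity the constrained iterates coincide with those of (1). ∎

## 5 Results on hard datasets

We construct datasets with rows of norm at most $\sqrt3$. Dividing the rows and $\lambda$ by $\sqrt3$, multiplying the weights by $\sqrt3$, and dividing $\alpha$ by 3 preserves every objective value. This restores unit norm and changes only absolute constants. Replacing any $(x_i,y_i)$ by $(-x_i,1-y_i)$ also preserves the loss, so the labels can be balanced.

A *private feature* equals one on a single row and zero elsewhere. A *block of order $m$* on a set of rows $A$ consists of $m^2$ identical features, equal to $1/m$ on $A$ and zero elsewhere.

If $w_0$ is constant on a block, then so is every iterate, by symmetry and uniqueness. Write the common weight as $u/m$. The block then adds $u$ to the logits on $A$, $u^2$ to $\|w\|^2$, and $m|u|$ to $\|w\|_1$.

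**Lemma 4.** *Suppose all rows of $A$ have label one and $h_t=\lambda\|\cdot\|_1$. Put $\theta=\lambda m$ and*

$$\gamma=\sum_{i\in A}\Big(\frac1N-\frac{\xi_i}n\Big)\big(1-\sigma(x_i^\top w_{t-1})\big).$$

*Then $\mathcal L_t(w_t)\ge\theta\big(u_{t-1}+(\gamma-\theta)/\alpha\big)$.*

*Proof.* Optimality in $u$ reads $\partial_uf(w_t)-\gamma+\theta s+\alpha(u_t-u_{t-1})=0$ for some $|s|\le1$. Since $\partial_uf\le0$, we have $u_t\ge u_{t-1}+(\gamma-\theta)/\alpha$. Finally, $\mathcal L_t(w_t)\ge\theta u_t$. ∎

### 5.1 Divergence at the second update

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $C/n\le\alpha\le n^{-2/3}$, and let $p$ be a multiple of four. In each setting below there is an $L_1$-penalized problem for which*

$$\mathcal L_2(w_1)\le1\qquad\text{and}\qquad\mathcal L_2(w_2)\ge\frac c{\alpha^3n^2}.$$

*(a) The penalty level is fixed, the start is deterministic, and the inequalities hold for every partition.*

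*(b) The start is $w_0=0$, the penalty levels satisfy $\lambda_1>\lambda_2>0$, and the inequalities hold with probability at least $1-2e^{-cn^{1/3}}$.*

Thus the second update increases the objective once $\alpha<c^{1/3}n^{-2/3}$, and the exponent of $n$ in Theorem 2 is optimal.

*Proof.* Work with rows of norm at most $\sqrt3$, and put $k=\alpha n\le3n^{1/3}$. Taking $C$ large makes $k$ as large, and $\alpha$ as small, as required below.

*Part (a).* Give every row label one and a private feature. Add two blocks on all rows, of orders $m=\lfloor1/(10\alpha)\rfloor$ and $12n$, with weights $u$ and $u'$. Take $\lambda=1/(8n)$. The block penalties are $\theta|u|$ and $\frac32|u'|$, where

$$\frac1{160k}\le\theta\le\frac1{80k}.$$

Let $b=(2+\rho)/(8k)$. Start with zero private weights and

$$u_0=-b-\frac{1/2+\theta}\alpha,\qquad u_0'=\log7-u_0 .$$

Every initial residual $1-\sigma$ equals $\frac18$. We claim that $w_1$ has $u_1=-b$, $u_1'=0$, private weights $b$ on the main node, and zero private weights elsewhere. The local logits at this point are zero, and the optimality conditions are:

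- for a local private feature, $-\frac1{2n}+\frac1{8n}-\frac1{8N}+\alpha b+\lambda=0$;
- for any other private feature, $\frac1{8N}\le\lambda$;
- for $u$, $-\frac12+\alpha(u_1-u_0)-\theta=0$;
- for $u'$, $\frac12+\alpha u_0'\le\frac32$.

All four hold. In particular, $\mathcal L_2(w_1)\le\log2+b+\theta b+b/8\le1$.

At $w_1$ the residual is $\frac12$ on the main node and $\sigma(b)$ elsewhere. Hence

$$\gamma=(1-\rho)\big(\sigma(b)-\tfrac12\big)\ge\frac b{10}\ge\frac1{40k}.$$

For $\alpha\le1/50$, Lemma 4 gives

$$\mathcal L_2(w_2)\ge\frac1{160k}\Big(\frac1{80k\alpha}-b\Big)\ge\frac1{160^2\,\alpha^3n^2}.$$

*Part (b).* Let $A$ contain a quarter of the rows. Give these rows label one, private features, and a block of order $16n$ with weight $u$. The other rows have label zero. All rows share one constant feature, with weight $a$. Take $\lambda_1=1/(8n)$, and choose $\lambda_2$ so that $\theta=16n\lambda_2=1/(1000k)$.

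Let $\hat m$ be the fraction of the main node's rows that lie in $A$. By Hoeffding's inequality [19], $|\hat m-\frac14|\le1/(1000k)$ with the stated probability. Assume this holds.

In the first update the block penalty is $2|u|$, while the corrected loss has slope at most one in absolute value. So $u_1=0$. Private weights outside the main node stay zero, because $1/(2N)\le\lambda_1$. Those on the main node share a value $b$. For some $s,s'\in[-1,1]$, the remaining optimality conditions are

$$kb=\tfrac12-\sigma(a+b)+\tfrac\rho2-\tfrac s8,$$

$$\hat m\,\sigma(a+b)+(1-\hat m)\sigma(a)+\alpha a+\lambda_1s'=\tfrac14 .$$

The first gives $|b|\le1/k$. The second then gives $|\sigma(a)+\alpha a-\frac14|\le1/(4k)+\lambda_1$. The map $a\mapsto\sigma(a)+\alpha a$ is increasing, so for large $C$ both $\sigma(a)$ and $\sigma(a+b)$ lie in $[0.24,0.26]$.

It follows that $F(w_1)\le0.6$. The penalty at $w_1$ is at most $1/(4n)+1/(8k)$, so $\mathcal L_2(w_1)\le1$.

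Returning to the first condition gives $b\ge0.1/k$, and hence $\sigma(a+b)-\sigma(a)\ge0.018/k$. Therefore

$$\gamma=\big(\tfrac14-\rho\hat m\big)\big(\sigma(a+b)-\sigma(a)\big)+\big(\tfrac14-\hat m\big)\big(1-\sigma(a+b)\big)\ge\frac1{500k}.$$

Lemma 4 yields $\mathcal L_2(w_2)\ge10^{-6}/(\alpha^3n^2)$. ∎

The start in (a) has objective of order $1/\alpha$. Part (b) avoids this by lowering the penalty between updates. In both cases reuse is the cause of the failure: by Theorem 1, an independently drawn main node would make the second update decrease the objective in expectation.

### 5.2 Divergence from the OWA start

**Theorem 5.** *There is an absolute constant $c>0$ such that for every $n$ and $p\ge8$, some $L_1$-penalized problem has the following property. Let $w_0$ be the OWA estimator merged on the main node, with any $\lambda_{\rm cv}\in(0,\frac15]$. Then for every partition and every $\alpha>0$,*

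$$\mathcal L_1(w_0)\le1+\tfrac18\log(1/\lambda_{\rm cv})\qquad\text{and}\qquad\mathcal L_1(w_1)\ge c/\alpha .$$

*Proof.* Give every row label one and a private feature, and add a block of order $2n$ on all rows. Take $\lambda=1/(8n)$, so that $\theta=\frac14$.

Each node's solution puts weight $\log7$ on its own private features and zero elsewhere. Indeed, its residuals are then $\frac18=n\lambda<\theta$. The solution is unique, because the fitted logits are unique and the optimality conditions of all other features are strict.

Only the main node's own solution affects predictions on the main node. OWA therefore gives the other solutions weight zero, and rescales this one until its residual is $r=\lambda_{\rm cv}/\log7\le\frac18$. The global loss at $w_0$ is at most $\log2$, and the penalty is at most $\frac18\log(2/\lambda_{\rm cv})$.

All other rows have residual $\frac12$, so $\gamma=(1-\rho)(\frac12-r)\ge\frac{21}{64}$. Lemma 4 gives $\mathcal L_1(w_1)\ge5/(256\alpha)$ before rescaling. ∎

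## 6 Conclusion

Reusing the main node has a polynomial cost in sparse logistic regression. Damping of order $1/n$ is enough for one update in expectation, while two or a few updates need $n^{-2/3}$ in the worst case. Up to logarithms, that amount suffices for every dimension, penalty level and weight norm. Fitting the initial model on the same node can remove the worst-case benefit of a large local sample altogether. These results support drawing the main node's sample after initialization, and redrawing it when smaller damping is wanted.

Several questions remain. We do not know whether the factor $T^{2/3}$ in Theorem 2 is needed. We have not determined the exponent when the start is zero and the penalty is also fixed. The analysis assumes exact solves and a fixed $\alpha$, so it does not cover the adaptive rule of [1]. The constants are not optimized, and we have not tested whether this mechanism accounts for the divergence observed there.
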